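# Sharp resampling thresholds for qualitative robustness of bootstrap approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qualitative robustness of a bootstrap approximation is defined relative to a class of contaminating processes. We determine when robustness against a small class forces robustness against all processes. The ideal process is i.i.d., and the estimator is evaluated on $m\le n$ points resampled from $n$ observations.

For a non-atomic ideal distribution and any uniformly $\alpha$-mixing class containing the i.i.d. laws, the implication holds for all estimators if and only if $m=O(\sqrt n)$. In the same setting, this is also the exact condition under which robustness of the bootstrap always implies robustness of the estimator. For $m=n$ we construct plug-in estimators, continuous in the data, whose bootstrap is robust against every uniformly $\alpha$-mixing class and breaks down under arbitrarily small finitely dependent contamination.

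For the ordinary $m$ out of $n$ bootstrap and independent contamination we settle every ideal distribution on a Polish space. Depending on the distribution, the implication holds always, exactly for $m=o(n)$, or exactly for $m=O(\sqrt n)$.

**AMS:** 62G35, 62G09, 60G10, 60C05

## 1 Introduction

A sequence of estimators is qualitatively robust in the sense of Hampel (1971) if its laws depend equicontinuously on the law of the data. Cuevas and Romo (1993) asked the same of the bootstrap approximations of Efron (1979). They showed that a locally uniform version of robustness of the estimator is sufficient, and Christmann et al. (2011) extended this to estimators with values in Polish spaces. In both papers the contaminated data are again i.i.d.

Strohriegl (2017) made the class $\mathcal P$ of contaminating processes part of the definition. That paper gives sufficient conditions for the class of product measures and for classes of stationary $\alpha$-mixing laws, and points to robustness against arbitrary processes as a difficult remaining case. For the estimator itself, Zähle (2015) proved a Hampel theorem for classes whose mixing coefficients tend to zero at a common, arbitrarily slow rate.

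We ask how far conclusions of this kind can be strengthened. Suppose that a bootstrap approximation is robust against one of these classes. Must it be robust against all processes? Must the estimator be robust? The second question asks for a converse to the theorem of Cuevas and Romo. The converses to Hampel's theorem, see Mizera (2010), start from robustness of the estimator and do not answer it.

Since resampling smooths an estimator, one may hope for positive answers. At an i.i.d. ideal law, with resample size $m\le n$, we prove the following.

* If $m=O(\sqrt n)$, both answers are positive, already for the class of i.i.d. laws (Theorem 2.3).
* If $m/\sqrt n$ is unbounded and the ideal distribution is non-atomic, both answers are negative. One sequence of plug-in estimators is a counterexample for all uniformly $\alpha$-mixing classes at once (Theorem 2.5).
* For product measures and the ordinary $m$ out of $n$ bootstrap, the first question has exactly three regimes, depending on the ideal distribution (Theorem 2.4).
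* Without a common mixing rate the situation changes completely. Robustness against stationary finitely dependent processes always implies robustness against all processes (Theorem 2.8).

To our knowledge these thresholds are new. The condition $m^2/n\to0$, under which a resample has no repetitions, is classical, see Freedman (1977) and Bickel et al. (1997). In that range Theorem 2.3 is easy. When $m$ is of order $\sqrt n$, repetitions persist and we remove them by analytic continuation.

The counterexample adapts the collision test for uniformity of Goldreich and Ron (2000). Its analysis rests on a sharp occupancy bound, which says that a uniformly mixing sequence with diffuse marginals cannot imitate sampling without replacement. The blocking in that proof is familiar from the theory of rare events, see Hsing et al. (1988).

The closest related work we know is that of Blanc et al. (2022) and Blanc and Valiant (2024) on adaptive and oblivious adversaries. On a finite domain $\mathcal Z$, and at fixed accuracy, the latter paper shows that subsampling $m$ out of order $m^4\log^2|\mathcal Z|$ points makes the two kinds of adversary equivalent. It also shows that a nearly quadratic increase of the sample size and a dependence on $|\mathcal Z|$ are needed in general. Those results preserve a given corruption budget, uniformly in the ideal law, and start from a guarantee for the estimator. Ours concern equicontinuity at one ideal law and start from a guarantee for the bootstrap. Neither contains the other.

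Section 2 gives the definitions and the positive result. Section 2.1 treats independent contamination and Section 2.2 mixing contamination. The proofs are in Section 3.

## 2 Contamination classes for bootstrap approximations

Let $(\mathcal Z,d)$ and $H$ be Polish metric spaces. We write $\mathcal M(\mathcal X)$ for the Borel probability measures on $\mathcal X$, with the metric

$$d_{\rm BL}(\mu,\nu)=\sup\Big\{\Big|\int f\,d\mu-\int f\,d\nu\Big|:\ \|f\|_{\rm BL}:=\|f\|_\infty+\operatorname{Lip}(f)\le1\Big\}.$$

The empirical measure of a finite sequence $w$ is $\mathbb P_w$. As in Boente et al. (1987) and Strohriegl (2017), $\mathcal Z^n$ carries the metric

$$d_n(w,w')=\inf\{\varepsilon>0:\ \#\{i:d(w_i,w_i')\ge\varepsilon\}\le\varepsilon n\},$$

which allows for rounding errors and for gross errors. The coordinate process on $\mathcal Z^{\mathbb N}$ is $(Z_i)$, and $Q_n$ is the law of $(Z_1,\dots,Z_n)$ under $Q_{\mathbb N}$. Throughout, the ideal law is $P_{\mathbb N}=P^{\otimes\mathbb N}$ for a fixed $P\in\mathcal M(\mathcal Z)$.

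Estimators are Borel maps $S_m:\mathcal Z^m\to H$, and $\mathcal L_R(S_m)$ is the law of $S_m$ under $R^{\otimes m}$. Each resample size $m$ is paired with a sample size $n=n(m)\ge m$. No regularity of $n(m)$ is assumed, and limits are taken as $m\to\infty$. The bootstrap approximation is the random measure

$$B_m=\mathcal L_{P^*}(S_m),\qquad P^*=\frac1n\sum_{i=1}^nM_i\delta_{Z_i}.$$

We consider two choices of weights, with an associated constant $\kappa$.

* **One-stage scheme** ($\kappa=1$). All $M_i$ equal $1$. This is the ordinary $m$ out of $n$ bootstrap. For $m=n$ it is the scheme of Cuevas and Romo (1993).
* **Two-stage scheme** ($\kappa=2$). Here $n=\ell b$ with $\ell\to\infty$. Independently of the data, draw $\ell$ independent uniform arcs of length $b$ in $\mathbb Z/n\mathbb Z$, and let $M_i$ count the arcs containing $i$. Thus $P^*$ is the empirical measure of a circular block bootstrap sample (Politis and Romano, 1992). For $m=n$ this is the scheme of Strohriegl (2017), with $b=1$ in Theorem 2.2 there and growing $b$ in Theorems 2.6 and 2.7.

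Results hold for both schemes unless stated otherwise.

**Definition 2.1.** Let $P_{\mathbb N}\in\mathcal P\subset\mathcal M(\mathcal Z^{\mathbb N})$.

(a) $(B_m)$ is *robust with respect to $\mathcal P$* if for every $\varepsilon>0$ there are $\delta>0$ and $m_0$ such that, for $m\ge m_0$ and $Q_{\mathbb N}\in\mathcal P$,

$$d_{\rm BL}(P_n,Q_n)<\delta\ \Longrightarrow\ \Delta_m(Q_{\mathbb N}):=d_{\rm BL}\big(\mathcal L_{P_{\mathbb N}}(B_m),\mathcal L_{Q_{\mathbb N}}(B_m)\big)<\varepsilon.$$

The laws of $B_m$ include the randomness of the weights. If this holds for $\mathcal P=\mathcal M(\mathcal Z^{\mathbb N})$, we call $(B_m)$ *fully robust*.

(b) $(S_m)$ is *robust* if $d_{\rm BL}(\mathcal L_{R_m}(S_m),\mathcal L_P(S_m))\to0$ whenever $R_m\to P$ weakly.

(c) $\mathcal P$ is *determining* if, for every $H$ and every sequence of estimators, robustness of $(B_m)$ with respect to $\mathcal P$ implies full robustness.

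For $m=n$, part (a) is Definition 2.1 of Strohriegl (2017). Part (b) is Hampel's notion in the asymptotic form of Huber (1981). One implication is elementary and follows the idea of Cuevas and Romo (1993).

**Lemma 2.2.** *If $(S_m)$ is robust, then $(B_m)$ is fully robust.*

By Hampel's theorem, this applies when $S_m(w)=S(\mathbb P_w)$ for an operator $S$ continuous at $P$. Our concern is what follows from robustness of the bootstrap alone.

**Theorem 2.3.** *Let $P$ be arbitrary and $m=O(\sqrt n)$. For every sequence of estimators the following are equivalent:*

1. *$(B_m)$ is robust with respect to the i.i.d. laws;*
2. *$(S_m)$ is robust;*
3. *$(B_m)$ is fully robust.*

### 2.1 Thresholds for independent, not identically distributed contamination

Let $\mathcal P_{\rm ind}$ be the class of all product measures $\bigotimes_iQ^i$, as in Theorem 2.2 of Strohriegl (2017). Let $\mathcal I$ be the countable set of isolated points of $\mathcal Z$.

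**Theorem 2.4.** *Consider the one-stage scheme.*

1. *If $P$ is a point mass or is carried by a finite subset of $\mathcal I$, then $\mathcal P_{\rm ind}$ is determining for every choice of $n(m)\ge m$.*
2. *If $P(\mathcal I)=1$ and $P$ has infinitely many atoms, then $\mathcal P_{\rm ind}$ is determining if and only if $m=o(n)$.*
3. *If $P(\mathcal I)<1$ and $P$ is not a point mass, then $\mathcal P_{\rm ind}$ is determining if and only if $m=O(\sqrt n)$.*

**Example.** A fair coin on $\mathcal Z=\{0,1\}$ falls under case 1, and a Poisson distribution on $\mathcal Z=\mathbb N_0$ under case 2. Every non-degenerate distribution on $[0,1]^d$ falls under case 3. This includes the fair coin regarded as a distribution on $[0,1]$, because rounding errors are then possible.

### 2.2 The threshold for $\alpha$-mixing contamination

The strong mixing coefficients of $Q_{\mathbb N}$ are

$$\alpha_Q(g)=\sup|Q_{\mathbb N}(E\cap F)-Q_{\mathbb N}(E)Q_{\mathbb N}(F)|,$$

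where the supremum runs over $i\ge1$, $E\in\sigma(Z_1,\dots,Z_i)$ and $F\in\sigma(Z_{i+g},Z_{i+g+1},\dots)$. A law is *finitely dependent* if $\alpha_Q(g)=0$ for some $g$. A class $\mathcal P$ is *uniformly $\alpha$-mixing* if $\sup_{\mathcal P}\alpha_Q(g)\to0$. Neither stationarity nor any particular rate is required.

**Theorem 2.5.** *Let $P$ be non-atomic, and suppose that $m^2/n\to\infty$ along an infinite set $\mathbb N'\subset\{2,3,\dots\}$. There is an operator $S:\mathcal M(\mathcal Z)\to[0,1]$ such that every $S_m(w)=S(\mathbb P_w)$ is continuous on $\mathcal Z^m$ and the following hold.*

1. *$(B_m)$ is robust with respect to every uniformly $\alpha$-mixing class containing $P_{\mathbb N}$. Under $P_{\mathbb N}$, $B_m\to\delta_0$ in probability.*
2. *For every $\delta>0$ there is a finitely dependent law $Q_{\mathbb N}$ with $d_{\rm BL}(P_n,Q_n)<\delta$ for all large $n$, under which $B_m\to\delta_1$ in probability along $\mathbb N'$. Under this law the empirical measures converge to $P$ almost surely.*

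*In particular, $(B_m)$ is not fully robust and $(S_m)$ is not robust.*

The law in part 2 is not stationary, but it does not depend on $n$. For $m=n$ one can take $\mathbb N'=\{2,3,\dots\}$. On $\mathcal Z=[0,1]$ the example then meets every hypothesis of Theorem 2.2 of Strohriegl (2017) except continuity of $S$ at $P$. It also satisfies the conclusion of that theorem, although its bootstrap breaks down completely.

Combining Lemma 2.2 with Theorems 2.3 and 2.5 gives the threshold.

**Corollary 2.6.** *Let $P$ be non-atomic, and let $\mathcal P$ be a uniformly $\alpha$-mixing class containing all i.i.d. laws. The following are equivalent:*

1. *$\mathcal P$ is determining;*
2. *every sequence of estimators whose bootstrap is robust with respect to $\mathcal P$ is itself robust;*
3. *$m=O(\sqrt n)$.*

Mixing enters the proof of Theorem 2.5 only through the next bound.

**Proposition 2.7.** *Along a sequence $n\to\infty$, let $A$ be a finite set with $|A|/n\to1$, and let $Y_1,\dots,Y_n$ take values in $A\cup\{\dagger\}$. Both $A$ and the joint law may vary along the sequence. Assume that the strong mixing coefficients are bounded by a fixed sequence $a(g)\to0$, and that*

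$$\sum_{i=1}^n\sum_{x\in A}\Pr(Y_i=x)^2=o(n).\tag{1}$$

*If $U$ is the number of elements of $A$ that occur exactly once, then*

$$\Pr\big(U>(e^{-1}+\varepsilon)n\big)\to0\qquad\text{for every }\varepsilon>0.$$

Independent uniform labels attain the constant $e^{-1}$. A random permutation of $n$ labels satisfies (1) and has $U=n$.

The last theorem shows that three natural weakenings of uniform mixing each destroy Corollary 2.6.

**Theorem 2.8.** *For every $P$ and every $n(m)\ge m$, the following classes are determining:*

1. *the stationary finitely dependent laws;*
2. *the laws with $\alpha_Q(1)\le c$, for any fixed $c\in(0,1)$;*
3. *for the one-stage scheme, the pairwise independent laws.*

**Remark 2.9.** The class in Theorem 2.6 of Strohriegl (2017) prescribes a mixing exponent but no common constant. On $[0,1]$ it therefore contains the first class above. At an i.i.d. ideal law, the conclusion stated there is thus equivalent to full robustness. With a common constant it becomes strictly weaker for non-atomic $P$, by Theorem 2.5.

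The estimators in Theorems 2.4 and 2.5 are built to separate these notions and are not meant for applications. We do not treat dependent ideal processes. Nor do we classify general mixing classes beyond $m=O(\sqrt n)$ when $P$ has atoms.

## 3 Proofs

### 3.1 Preliminaries and proofs of Lemma 2.2 and Theorem 2.3

For laws on $\mathcal Z^n$, including $n=1$, put

$$W(Q,Q')=\inf\mathbb E\,\frac1n\sum_{i=1}^n\min\{1,d(Z_i,Z_i')\},$$

with the infimum over all couplings. The averaged cost lies between $d_n^2$ and $2d_n$, and $d_n\le1$. Kantorovich–Rubinstein duality (Dudley, 2002, Theorem 11.8.2) therefore gives $d_{\rm BL}^2\le W\le4d_{\rm BL}$ for all $n$. Also $W(R^{\otimes n},P_n)\le W(R,P)$.

Call a sequence of laws $Q^{(m)}_{\mathbb N}$ *close* if $W(Q_n^{(m)},P_n)\to0$. Robustness with respect to $\mathcal P$ means that $\Delta_m\to0$ along every close sequence in $\mathcal P$. A law specified only on $\mathcal Z^n$ is extended by independent coordinates with law $P$. We put

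$$\lambda_m=\frac1n\binom m2.$$

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $T$ is a function of independent variables and $T_k$ is any function of all but the $k$th, then $\operatorname{Var}T\le\sum_k\mathbb E(T-T_k)^2$.

**Lemma 3.1.** *We have $\mathbb EM_i=1$, $\mathbb EM_i^2\le2$, $\mathbb EM_i^3\le5$, and $n^{-1}\sum_iM_i^2\to\kappa$ in probability. Let $y_1,\dots,y_n$ be deterministic labels, of which $u$ occur exactly once, and put $q=n^{-2}\sum_{i,j:\,y_i=y_j}M_iM_j$. Then, uniformly in the labels,*

$$nq\ge\kappa+1-u/n-o_P(1).$$

**Proof.** The one-stage case is immediate. In the two-stage case $M_i$ is binomial with parameters $\ell$ and $1/\ell$. This gives the moment bounds and $\mathbb EM_i^2=2-1/\ell$. Counting pairs of different arcs gives $\mathbb EM_iM_j\ge1-1/\ell$.

Let $\sigma$ be a permutation of a set $J\subset\{1,\dots,n\}$, and put $T=\sum_{i\in J}M_iM_{\sigma(i)}$. Remove one arc and call the remaining weights $M_i'$. The decrease in $T$ is bounded by a sum of at most $2b$ terms $M_k'+1$, whose indices depend only on the removed arc. Its $L^2$ norm is at most $2b(\sqrt2+1)\le5b$. Hence $\operatorname{Var}(T/n)\le25/\ell\to0$.

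Taking the identity on $\{1,\dots,n\}$ proves the first limit. Next let $J$ be the set of the $n-u$ indices with repeated labels, and let $\sigma$ permute each label class cyclically. Then $n^2q\ge\sum_iM_i^2+T$, which proves the last claim. $\square$

**Lemma 3.2.**

(a) *Along a close sequence, $P^*\to P$ weakly in probability. So does the empirical measure of $N\to\infty$ independent draws from laws $R_m\to P$.*

(b) *Let $\Pi_w$ be the law of a uniformly random permutation of $w\in\mathcal Z^n$. Then*

$$W(\Pi_w,P_n)\le W(\mathbb P_w,P)+\omega_n,$$

*where $\omega_n=\mathbb E\,W(\mathbb P_X,P)\to0$ for $X\sim P_n$.*

(c) *In the one-stage scheme write $B_m(w)=\mathcal L_{\mathbb P_w}(S_m)$. Suppose that $d_{\rm BL}(B_m(w_m),B_m(w_m'))\to0$ whenever $w_m,w'_m\in\mathcal Z^n$ have empirical measures tending to $P$. Then $(B_m)$ is fully robust.*

**Proof.** (a) Under $P_n$ and for bounded continuous $f$, the variable $\int f\,dP^*$ has mean $\int f\,dP$ and variance at most $2\|f\|_\infty^2/n$. This proves the claim for ideal data. Couple the contaminated data with ideal data and use the same weights for both. Since $\mathbb EM_i=1$, the expected $W$-distance between the two weighted measures is at most the cost of the coupling. The second statement is the same argument with unit weights.

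(b) The distance $W(\mathbb P_w,\mathbb P_X)$ is attained by a matching of coordinates. Reorder $w$ by this matching, and then apply one independent uniform permutation to both vectors. This couples $\Pi_w$ with $P_n$ at cost $\mathbb E\,W(\mathbb P_w,\mathbb P_X)$. The triangle inequality and (a) finish the proof.

(c) Take independent samples $Z$ from a close sequence and $X\sim P_n$. By (a) and the hypothesis, $d_{\rm BL}(B_m(Z),B_m(X))\to0$ in probability. Thus $\Delta_m\to0$. $\square$

A *tie* in a sequence is an unordered pair of positions with equal values.

**Lemma 3.3.** *Draw $m$ independent labels with probabilities $(p_x)$. Let $C$ count the ties whose value lies in a given set $A$, and put $\mu=\mathbb EC=\binom m2\sum_{x\in A}p_x^2$.*

(a) *$\operatorname{Var}C\le\mu+(2\mu)^{3/2}$. Hence $C/\mu\to1$ in probability, uniformly as $\mu\to\infty$.*

(b) *Let $A$ contain all labels. The probability that some label is drawn at least three times is $O(m^3\sum p_x^3)$. So is the total variation distance between the law of $C$ and the Poisson law with mean $\mu$.*

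**Proof.** Tie indicators of disjoint pairs are independent. There are $m(m-1)(m-2)$ ordered pairs of distinct overlapping pairs. Each has joint tie probability $\sum_Ap_x^3\le(\sum_Ap_x^2)^{3/2}$. This gives (a).

The first statement in (b) is a union bound. For the second, use the Chen–Stein bound of Arratia et al. (1989, Theorem 1). For indicators $I_e$, each independent of the family outside its neighbourhood, it bounds the distance by a constant times $b_1+b_2$. Here $b_1$ sums $\mathbb EI_e\,\mathbb EI_f$ over neighbours, including $e=f$, and $b_2$ sums $\mathbb EI_eI_f$ over distinct neighbours. With overlapping pairs as neighbours, both are at most $m^3\sum p_x^3$, since $(\sum p_x^2)^2\le\sum p_x^3$. $\square$

**Proof of Lemma 2.2.** Along every close sequence, Lemma 3.2(a) and robustness of $(S_m)$ give $d_{\rm BL}(B_m,\mathcal L_P(S_m))\to0$ in probability. This holds in particular under $P_{\mathbb N}$, so $\Delta_m\to0$. $\square$

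**Proof of Theorem 2.3.** Only $1\Rightarrow2$ remains. Suppose that 1 holds and 2 fails. Along a subsequence there are $R_m\to P$ and functions $f_m$ with $\|f_m\|_{\rm BL}\le1$ whose integrals under $\mathcal L_{R_m}(S_m)$ and $\mathcal L_P(S_m)$ differ by at least some $2\varepsilon>0$. Put $c_m=\mathbb E_{P_n}\int f_m\,dB_m$. Replacing $R_m$ by $P$ where necessary, we have

$$\Big|\int f_m\,d\mathcal L_{R_m}(S_m)-c_m\Big|\ge\varepsilon.\tag{2}$$

For $j\le m/2$, choose a uniform partition of $\{1,\dots,m\}$ into $j$ pairs and $m-2j$ singletons. Give its classes independent values with law $R_m$, and call the resulting vector $V^{(j)}$. Put

$$a_{m,j}=\mathbb Ef_m(S_m(V^{(j)}))-c_m\in[-2,2].$$

Pass to a further subsequence on which $a_{m,j}\to a_j$ for every $j$ and $\lambda_m\to\lambda<\infty$. By (2), $|a_0|\ge\varepsilon$.

Fix $s>0$ and let $N=\lceil m^2/(2s)\rceil$. Let $\hat R_m$ be the empirical measure of independent $X_1,\dots,X_N$ with law $R_m$. Then $\hat R_m\to P$ in probability. The map $\nu\mapsto\int f_m\,d\nu$ has bounded Lipschitz norm at most $2$ on $\mathcal M(H)$. So assumption 1 yields

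$$\mathbb E\Big[\mathbb E_{\hat R_m^{\otimes n}}\int f_m\,dB_m\Big]-c_m\to0.\tag{3}$$

The double expectation equals $\mathbb Ef_m(S_m(X_{\varphi(J_1)},\dots,X_{\varphi(J_m)}))$. Here $\varphi:\{1,\dots,n\}\to\{1,\dots,N\}$ is a uniform random map. Given the weights, the $J_k$ are independent with probabilities $M_i/n$. The three objects $X$, $\varphi$ and $J$ are independent.

By Lemma 3.1,

$$\binom m2\sum_i(M_i/n)^2\to\kappa\lambda,\qquad m^3\sum_i(M_i/n)^3=O_P(m^3/n^2)\to0$$

in probability. By Lemma 3.3(b), $(J_k)$ asymptotically has no triple and a Poisson$(\kappa\lambda)$ number of ties. Condition on $J$ and apply the same lemma to the images under $\varphi$ of its $m-O_P(1)$ distinct values. This adds an asymptotically independent Poisson$(s)$ number of ties, and no triple among these images. The conditional probability that a new tie meets an old one is $O_P(m/N)\to0$.

So, with probability tending to one, the partition induced by $k\mapsto\varphi(J_k)$ consists of pairs and singletons. The number of pairs is asymptotically Poisson with mean $t=\kappa\lambda+s$. The partition is exchangeable and independent of $X$. Therefore (3) becomes

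$$e^{-t}\sum_{j\ge0}a_j\frac{t^j}{j!}=0.$$

This holds for every $t>\kappa\lambda$. The power series is entire, so it vanishes identically. Thus $a_0=0$, a contradiction. $\square$

### 3.2 Proofs of Section 2.1

**Proof of Theorem 2.4, sufficiency.** Case 3 follows from Theorem 2.3. In the other cases assume robustness with respect to $\mathcal P_{\rm ind}$. We check the criterion of Lemma 3.2(c). Let $w=w_m\in\mathcal Z^n$ satisfy $\mathbb P_w\to P$.

If $P$ is a point mass, the product measures $\delta_w$ form a close sequence, and the criterion follows at once.

Otherwise $P(\mathcal I)=1$. Take any $f_m$ with $\|f_m\|_{\rm BL}\le1$, and put

$$g_m(R)=\int f_m\,d\mathcal L_R(S_m),\qquad c_m=\mathbb E_{P_n}g_m(\mathbb P_Z),$$

where $Z=(Z_1,\dots,Z_n)$. It suffices to show $g_m(\mathbb P_w)-c_m\to0$. Pinsker's inequality and the bound of relative entropy by $\chi^2$ divergence give

$$|g_m(R)-g_m(R')|\le\sqrt{2m\,\chi^2(R\,\|\,R')}.\tag{4}$$

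For a finite set $F\subset\mathcal I$, let $k$ be the number of coordinates of $w$ in $F$, and let $r_0$ be their empirical distribution. Redraw these coordinates independently from a law $r$ on $F$, and keep the other coordinates of $w$ fixed. If $k/n\to1$ and $r\to P$, this defines a close sequence of product measures. Under it,

$$\mathbb Eg_m(\mathbb P_Z)-c_m\to0.\tag{5}$$

Finite subsets of $\mathcal I$ are open and closed, so $\mathbb P_w(F)\to P(F)$ for each fixed $F$.

*Case 2.* Choose finite sets $F=F_m$ exhausting the atoms of $P$ so slowly that $m|F_m|/n\to0$. Then $k/n\to1$ and $r_0\to P$. Take $r=r_0$. For $a\in F$, the variable $\mathbb P_Z\{a\}$ has mean $\mathbb P_w\{a\}$ and variance at most $\mathbb P_w\{a\}/n$. Outside $F$ the two measures agree. Hence $\mathbb E\chi^2(\mathbb P_Z\|\mathbb P_w)\le|F_m|/n$, and (4) and (5) give the claim.

*Case 1.* Let $F$ be the support of $P$, and let $\Theta$ be the space of signed measures on $F$ with total mass zero. Put

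$$u_m(\theta)=g_m(\mathbb P_w+\theta/\sqrt n)-c_m.$$

On each bounded subset of $\Theta$ these functions are eventually defined and bounded by $2$. They are uniformly Lipschitz there, by (4) and $m\le n$. Let $u$ be a locally uniform subsequential limit.

Apply (5) with $r=r_0+\theta/\sqrt n$. By the central limit theorem, $\sqrt n(\mathbb P_Z-\mathbb P_w)$ converges in law to $\theta+G$. Here $G$ is a centred non-degenerate Gaussian vector in $\Theta$ whose law does not depend on $\theta$. Hence $\mathbb Eu(\theta+G)=0$ for every $\theta$. Completeness of the normal location family and continuity give $u\equiv0$. As this holds for every subsequential limit, $u_m(0)\to0$. $\square$

**Proof of Theorem 2.4, necessity.** In both cases we define $\{0,1\}$-valued estimators along a subsequence, and put $S_m=0$ elsewhere. We show two facts:

* $\mathbb EB_m\{1\}\to0$ along every close sequence of product measures;
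* $B_m(w_m)\{1\}\ge3/4$ eventually along the subsequence, for some $w_m$ with $\mathbb P_{w_m}\to P$.

The first gives robustness with respect to $\mathcal P_{\rm ind}$. The second excludes full robustness, because $\Pi_{w_m}$ is close by Lemma 3.2(b).

*Case 2.* Suppose that $m/n\to\gamma\in(0,1]$ along a subsequence. List the atoms as $a_1,a_2,\dots$, with masses $p_j>0$. For $v\in\mathcal Z^m$ put

$$D_j(v)=\sqrt{m/p_j}\,\big(\mathbb P_v\{a_j\}-p_j\big).$$

Let $(G_j)$ be centred Gaussian with covariances $1_{\{i=j\}}-\sqrt{p_ip_j}$. It can be realised as $G_j=\xi_j-\sqrt{p_j}\sum_i\sqrt{p_i}\,\xi_i$ with independent standard normal $\xi_j$. So $k^{-1}\sum_{j\le k}G_j^2\to1$ almost surely. Choose $c_0>0$ so large that, with $t_k=(1+\gamma/2)k+c_0$,

$$\Pr\Big(\sum_{j\le k}G_j^2<t_k\text{ for all }k\Big)>\frac34.$$

Let $w_m$ contain $\lfloor np_j\rfloor$ copies of each $a_j$, with the remaining $o(n)$ places filled by $a_n$. Under $\mathbb P_{w_m}^{\otimes m}$, the finite-dimensional distributions of $(D_j)$ converge to those of $(G_j)$. Hence, if $K_m\to\infty$ slowly enough, the estimators

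$$S_m=1\Big\{\sum_{j\le k}D_j^2<t_k\text{ for all }k\le K_m\Big\}$$

eventually satisfy $B_m(w_m)\{1\}\ge3/4$.

Now take a close sequence of product measures. As $a_j$ is isolated, its indicator is Lipschitz, so $n^{-1}\sum_i|Q^i\{a_j\}-p_j|\to0$. Fix $k$. Apply the central limit theorem to the data, and conditionally to the resample. It shows that $(D_1,\dots,D_k)$, computed from the resample and centred at its unconditional mean, converges in law to $\sqrt{1+\gamma}\,(G_1,\dots,G_k)$.

Among balls of a given radius, a centred Gaussian law gives most mass to the centred ball (Anderson, 1955). Using convergence in the Prohorov metric, we obtain, whatever the means are,

$$\limsup_m\mathbb EB_m\{1\}\le\Pr\Big((1+\gamma)\sum_{j\le k}G_j^2\le t_k\Big).$$

The right side tends to zero as $k\to\infty$.

*Case 3.* Suppose that $\lambda_m\to\infty$ along a subsequence. There is a closed set $F\subset\mathcal Z\setminus\mathcal I$ with $p=P(F)\in(0,1)$. Indeed, if $P(\mathcal I)>0$ take $F=\mathcal Z\setminus\mathcal I$. Otherwise remove $\mathcal I$ from any closed set with probability in $(0,1)$.

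Choose $k=\lfloor pn\rfloor$ points in $F$ and $n-k$ points outside $F$, with empirical measures tending to $P(\cdot\mid F)$ and $P(\cdot\mid F^c)$. No point of $F$ is isolated. So we can move each of the first $k$ points by less than $1/m$ to make them distinct from each other and from the other $n-k$ points. Let $A_m$ be the set of the $k$ moved points, and let $w_m$ be the whole sample.

For a constant $\varepsilon>0$ chosen below, put $S_m(v)=1$ if at least $(p-\varepsilon)m$ coordinates of $v$ lie in $A_m$ and at most $(p+\varepsilon)\lambda_m$ ties have their value in $A_m$. Otherwise put $S_m(v)=0$. Chebyshev's inequality and Lemma 3.3(a) give $B_m(w_m)\{1\}\to1$.

For arbitrary data let $N_x$ be the number of observations equal to $x\in A_m$. The same two bounds show that $B_m\{1\}\to0$ uniformly over data with $\sum N_x<(p-2\varepsilon)n$ or $\sum N_x^2>(p+2\varepsilon)n$. All other data satisfy

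$$\#\{x\in A_m:N_x\ne1\}\le\sum_{x\in A_m}(N_x-1)^2\le6\varepsilon n.\tag{6}$$

It remains to show that (6) has vanishing probability along a close sequence of product measures. Put $p'=(1+p)/2$. Some metric neighbourhood of $F$ has $P$-measure below $p'$. By closeness, $Q^i(A_m)\le p'$ for all but $o(n)$ indices $i$. Since $p'>1/2$, each exceptional index gives mass above $p'$ to at most one point. So $k-o(n)$ points $x\in A_m$ satisfy $\pi_i:=Q^i\{x\}\le p'$ for all $i\le n$.

For such an $x$, put $u=\Pr(N_x=0)\le\exp(-\sum_i\pi_i)$. Then

$$\Pr(N_x=1)=u\sum_i\frac{\pi_i}{1-\pi_i}\le\min\Big\{\frac{u\log(1/u)}{1-p'},\,1-u\Big\}\le1-c,$$

where $c>0$ depends only on $p$. The left side of (6) thus has mean at least $cpn-o(n)$. Its variance is $O(n)$ by the Efron–Stein inequality. With $\varepsilon=cp/12$, the probability of (6) tends to zero. $\square$

### 3.3 Proofs of Section 2.2

**Proof of Proposition 2.7.** By Markov's inequality it suffices to prove, for every fixed $k$,

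$$\limsup\mathbb E(U/|A|)^k\le e^{-k}.\tag{7}$$

Write $\pi_{ix}=\Pr(Y_i=x)$. By (1) there is $\theta=\theta_n\to0$ with $\sum\pi_{ix}^2=o(\theta^2n)$. Then all but $o(n)$ labels $x\in A$ satisfy $\max_i\pi_{ix}\le\theta$. Fix $\eta\in(0,1/2)$ and an integer $g\ge1$.

For $\mathbf x=(x_1,\dots,x_k)\in A^k$, let $E_{\mathbf x}$ be the event that each $x_s$ occurs exactly once and that the $k$ times of occurrence are pairwise more than $\eta n$ apart. At most $2\eta n+1$ labels occur within distance $\eta n$ of a given time. Counting tuples of labels that occur once therefore gives

$$\mathbb E(U/|A|)^k\le|A|^{-k}\sum_{\mathbf x}\Pr(E_{\mathbf x})+k^2\eta+o(1).\tag{8}$$

Put $u_i=\sum_s\pi_{ix_s}$. The average of $\sum_iu_i$ over $\mathbf x$ is at most $kn/|A|$. Hence, apart from a proportion at most $k\eta+o(1)$, the tuples have distinct entries and satisfy

$$\max_iu_i\le k\theta,\qquad\sum_iu_i\le1/\eta.$$

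Fix such a tuple, and give index $i$ the weight $u_i+1/n$. Cut $\{1,\dots,n\}$ greedily into consecutive intervals of weight at most $\eta$. Each has at most $\eta n$ elements. For large $n$ every interval except the last has weight at least $\eta/2$. So their number is at most $K=1+2(1+1/\eta)/\eta$.

Delete the last $g$ indices of each interval, or the whole interval if it is shorter. The probability that some $x_s$ occurs at a deleted index is at most $Kgk\theta=o(1)$. Let $\xi_j$ be the set of those $s$ for which $x_s$ occurs in the remaining part of the $j$th interval. Put

$$v_j=\Pr(\xi_j\ne\emptyset)\le\eta,\qquad t_s=\sum_j\Pr(\xi_j=\{s\}).$$

Note that $\sum_st_s\le\sum_jv_j$.

Suppose that $E_{\mathbf x}$ occurs and no $x_s$ occurs at a deleted index. Then there are distinct $j_1,\dots,j_k$ such that $\xi_{j_s}=\{s\}$ and all other $\xi_j$ are empty. There are at most $K^k$ such patterns. By repeated use of the mixing bound, the probability of each differs from the product of its marginal probabilities by at most $Ka(g)$. The sum of these products is at most

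$$(1-\eta)^{-k}\prod_st_s\prod_j(1-v_j)\le(1-\eta)^{-k}\prod_st_se^{-t_s}\le\big(e(1-\eta)\big)^{-k}.$$

These bounds are uniform in the tuple. With (8) they give

$$\limsup\mathbb E(U/|A|)^k\le\big(e(1-\eta)\big)^{-k}+K^{k+1}a(g)+(k^2+k)\eta.$$

Let $g\to\infty$ and then $\eta\to0$ to obtain (7). $\square$

A plug-in estimator cannot distinguish a sample from several copies of it. The next lemma controls this interaction between sample sizes.

**Lemma 3.4.** *Let $N$ be any multinomial count vector, and let $j,D\ge2$ be integers. The probability that all counts are divisible by $j$ and at least $D$ are positive is at most $3/(D(D-1))$.*

**Proof.** Write $p(\cdot)$ for the mass function and $e_x$ for the unit vectors. Take a vector $\nu$ in the event with $p(\nu)>0$, and two occupied cells $x\ne y$. Since $\nu_x,\nu_y\ge2$,

$$p(\nu-e_x+e_y)\,p(\nu+e_x-e_y)=p(\nu)^2\frac{\nu_x\nu_y}{(\nu_x+1)(\nu_y+1)}\ge\frac49\,p(\nu)^2.$$

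So the two modified vectors have total probability at least $\frac43p(\nu)$. A modified vector determines $\{x,y\}$, as the two cells whose counts are not divisible by $j$. It therefore arises in at most two ways. Summing over $\nu$ and $\{x,y\}$ shows that $\frac43\binom D2$ times the probability of the event is at most $2$. $\square$

**Proof of Theorem 2.5.**

*Step 1: the operator.* Fix distinct points $\zeta_1,\zeta_2,\dots$ whose empirical measures converge to $P$ and which satisfy, for every $L$,

$$\lim_{k\to\infty}\frac1k\sum_{j=1}^kW\big(\mathbb P_{(\zeta_{(j-1)L+1},\dots,\zeta_{jL})},P\big)=\omega_L.\tag{9}$$

Almost every sample path of $P_{\mathbb N}$ will do, by the strong law and because $P$ is non-atomic.

For $m\in\mathbb N'$ put $A_m=\{\zeta_1,\dots,\zeta_{n+\lceil\sqrt n\rceil}\}$. Choose $\tau_m\in(0,1/m)$ smaller than half the minimal distance in $A_m$. Define the label $h_m(z)$ to be $x$ if $x\in A_m$ and $d(z,x)<\tau_m$, and to be $\dagger$ if there is no such $x$.

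Call a sequence $v$ of $m$ points of $A_m$ *accepted* if

* it has at most $(\kappa+\frac13)\lambda_m$ ties, and
* the multiplicities of its values have greatest common divisor $1$.

Since $m\le n$, the first condition bounds the sum of the squared multiplicities by $m+\frac{14}3\lambda_m\le\frac{10}3m$. By the Cauchy–Schwarz inequality, it therefore implies that

$$v\text{ takes at least }3m/10\text{ distinct values.}\tag{10}$$

For $\mu\in\mathcal M(\mathcal Z)$ put

$$\psi_m(\mu)=1-\tau_m^{-1}\,\|d(\cdot,A_m)\|_{L^\infty(\mu)}$$

if $\mu\circ h_m^{-1}=\mathbb P_v$ for some accepted $v$, and $\psi_m(\mu)=0$ otherwise. Define

$$S=\sup_{m\in\mathbb N'}\psi_m.$$

For $w\in\mathcal Z^k$, the value $\psi_m(\mathbb P_w)$ is the maximum of $(1-\max_id(w_i,u_i)/\tau_m)_+$ over the finitely many $u\in A_m^k$ with the same empirical measure as an accepted sequence. It is zero if there is no such $u$. By the divisor condition, such $u$ exist only if $m$ divides $k$. Hence $S_k$ is a maximum of finitely many continuous functions with values in $[0,1]$.

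*Step 2: proper divisors are negligible.* We claim that

$$\sup_{R\in\mathcal M(\mathcal Z)}R^{\otimes k}\big\{w:\ \psi_m(\mathbb P_w)>0\text{ for some }m\in\mathbb N',\ m<k\big\}\to0\quad\text{as }k\to\infty.\tag{11}$$

If $\psi_m(\mathbb P_w)>0$ and $m<k$, all counts of the labels $h_m(w_i)$ are divisible by the integer $k/m\ge2$. By (10) and Lemma 3.4, this has probability $O(m^{-2})$, uniformly in $R$ and $k$. So the indices $m\ge m_1$ contribute $O(1/m_1)$.

For each fixed $m<m_1$ there are finitely many accepted sequences, and none is constant. Matching the empirical measure of one of them requires a binomial count with $k$ trials to equal $k\beta$, for a fixed $\beta\in(0,1)$. This probability tends to zero uniformly in the success probability. Letting $k\to\infty$ and then $m_1\to\infty$ proves (11).

*Step 3: uniformly mixing contamination.* Take a close sequence in a uniformly $\alpha$-mixing class. For $m\in\mathbb N'$ put $Y_i=h_m(Z_i)$. These labels inherit the mixing bound.

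To check (1), take two independent copies $(Z,X)$ and $(Z',X')$ of a coupling with $X\sim P_n$ and cost $o(1)$. If $Z_i$ and $Z_i'$ have the same label in $A_m$, then $d(Z_i,Z_i')<2\tau_m$. For fixed $\eta\in(0,1)$ and large $m$, this gives

$$\frac1n\sum_i\sum_{x\in A_m}\Pr(Y_i=x)^2\le P^{\otimes2}\{d\le3\eta\}+\frac2n\sum_i\Pr\big(d(Z_i,X_i)>\eta\big).$$

The last term tends to zero. The first tends to zero with $\eta$, because $P$ is non-atomic. So Proposition 2.7 applies. The label $\dagger$ adds at most one to the number of labels that occur once.

Let $q$ be the conditional probability that two independent draws from $P^*$ have the same label. Lemma 3.1, applied conditionally on the data, gives

$$nq\ge\kappa+1-e^{-1}-o_P(1).$$

Let $C$ count the ties among the labels of the $m$ resampled points. Its conditional mean is $\lambda_mnq\ge\lambda_m\to\infty$. By Lemma 3.3(a), $C/(\lambda_mnq)\to1$ in probability. Since $1-e^{-1}>1/3$, the probability that $\psi_m$ is positive on the resample tends to zero along $\mathbb N'$.

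Together with (11), this shows $\mathbb EB_m((0,1])\to0$ as $m\to\infty$ through all integers. The same holds under $P_{\mathbb N}$, so $\Delta_m\to0$. This proves part 1.

*Step 4: finitely dependent contamination.* Fix $L$. Cut $(\zeta_i)$ into consecutive blocks of length $L$, and permute each block uniformly and independently. The resulting law $Q_{\mathbb N}$ has $\alpha_Q(L)=0$, and its empirical measures converge to $P$. Couple it with $P_{\mathbb N}$ block by block. Lemma 3.2(b) and (9) give

$$\limsup_nW(Q_n,P_n)\le2\omega_L,$$

which is below $\delta^2$ for large $L$. Hence $d_{\rm BL}(Q_n,P_n)<\delta$ for all large $n$.

For large $m\in\mathbb N'$, the data $Z_1,\dots,Z_n$ are distinct points of $A_m$. Therefore $nq=n^{-1}\sum_iM_i^2\to\kappa$, and $C/\lambda_m\to\kappa$ in probability. So the resample satisfies the tie condition, and hence (10), with probability tending to one.

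By Lemma 3.4, summed over $2\le j\le m$, the probability that (10) holds and the divisor condition fails is $O(1/m)$. Thus the resample is accepted with probability tending to one. It lies in $A_m$, so then $S_m=1$. This proves part 2.

Parts 1 and 2 exclude full robustness, and Lemma 2.2 then shows that $(S_m)$ is not robust. $\square$

**Proof of Theorem 2.8.**

*Class 1.* Take any close sequence, with marginals $Q_n$. Let $V_t$ and $\xi_t$, $t\in\mathbb Z$, be independent, with $V_t$ uniform on $[0,1]$ and $\xi_t\sim Q_n$. Index the coordinates of $\xi_t$ modulo $n$. Let $T(i)$ maximise $V_t$ over $i-n^2\le t\le i$, and put

$$\tilde Z_i=\xi_{T(i)}\big(i-T(i)\big).$$

The law $\tilde Q_{\mathbb N}$ of this process is stationary and finitely dependent.

With probability at least $1-2/n$, the maximiser of $V_t$ over $[1-n^2,n]$ lies in $[n-n^2,1]$. Then $T(1)=\dots=T(n)$. On this event, and given $(V_t)$, the vector $(\tilde Z_1,\dots,\tilde Z_n)$ is a fixed cyclic shift of a vector with law $Q_n$.

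Both $P_n$ and the law of the weights are invariant under cyclic shifts. So a cyclic shift of the data changes neither the $W$-distance to $P_n$ nor the law of $B_m$. Hence

$$W(\tilde Q_n,P_n)\le W(Q_n,P_n)+2/n,\qquad|\Delta_m(\tilde Q_{\mathbb N})-\Delta_m(Q_{\mathbb N})|\le4/n.$$

Robustness with respect to class 1 gives $\Delta_m(\tilde Q_{\mathbb N})\to0$, and therefore $\Delta_m(Q_{\mathbb N})\to0$.

*Class 2.* Given a close sequence, put $\tilde Q_{\mathbb N}=(1-t)P_{\mathbb N}+tQ_{\mathbb N}$ with $t=c/3$. Its probabilities differ from those of $P_{\mathbb N}$ by at most $t$, so $\alpha_{\tilde Q}(1)\le3t=c$. The new sequence is close, and $\Delta_m(\tilde Q_{\mathbb N})=t\,\Delta_m(Q_{\mathbb N})$.

*Class 3.* Let $w=w_m\in\mathcal Z^n$ satisfy $\mathbb P_w\to P$. With probability $1-1/n$ let $(I_1,\dots,I_n)$ be a uniform permutation of $\{1,\dots,n\}$. Otherwise let all $I_i$ equal one uniform index. For $i\ne j$, the pair $(I_i,I_j)$ takes each of its $n^2$ values with probability $n^{-2}$.

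Thus $(w_{I_1},\dots,w_{I_n})$ is pairwise independent. Its laws form a close sequence by Lemma 3.2(b), and $B_m=B_m(w)$ with probability at least $1-1/n$. Robustness with respect to class 3 gives

$$d_{\rm BL}\big(\delta_{B_m(w)},\mathcal L_{P_{\mathbb N}}(B_m)\big)\to0.$$

Applying this to two sequences $w_m$ and $w_m'$ verifies the criterion of Lemma 3.2(c). $\square$
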